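# The optimal rate of convergence for natural interval extensions of closed-form functions

Claude

*Autonomous unpublished manuscript*

**Abstract** The natural interval extension is known to converge linearly if the objective function is assembled from Lipschitzian pieces. This is a condition on the formula, and it can fail for formulas with roots or vanishing denominators even if the function itself is Lipschitzian. We show that for algebraic formulas this defect can always be removed. Let $f$ be a continuous function on a box in $\mathbb R^n$ which is given by finitely many formulas in arithmetic operations and real roots, and let $0<p\le 1$ be rational. We prove that $f$ has a representation whose natural interval bounding operation has rate of convergence $p$ if and only if $f$ is Hölder continuous with exponent $p$. The representation is one fixed expression in arithmetic operations, roots, minima, and maxima, evaluated with extended division. As consequences, every such function with Lipschitzian gradient has quadratically convergent centered forms, and every closed semialgebraic feasible set has a linearly convergent exact penalty without any constraint qualification. We do not bound the length of the expressions.

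**Keywords** Global optimization · Interval analysis · Rate of convergence · Geometric branch-and-bound · Semialgebraic functions · Error bounds

## 1 Introduction

Geometric branch-and-bound methods solve problems of the form

$$\min_{x\in X} f(x),$$

where $X\subset\mathbb R^n$ is a box, by calculating lower bounds for $f$ on smaller and smaller subboxes. The simplest bound is obtained by evaluating a formula for $f$ in interval arithmetic. Its quality depends on the formula, and two formulas for the same function can behave very differently.

The classical convergence results therefore make assumptions on the formula, see Moore (1979) and Neumaier (1990). Using the rate of convergence of Schöbel and Scholz (2010), Scholz (2012) proved rate one for the natural interval extension of suitable compositions of Lipschitzian single-use expressions. He proved rate two for the centered form and for the form of Baumann (1988) if the partial derivatives are such compositions, and he pointed out that formulas with a square root may fall outside this class. Lipschitz conditions on the individual operations also underlie Bompadre and Mitsos (2012) and Hormann et al. (2023).

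These results do not say which *functions* can be bounded at a given rate once we are free to choose the formula. Our aim is to answer this question in every dimension for continuous functions given by arithmetic operations, real roots, and case distinctions. For nonconstant functions of this class, the best rate of the natural interval bounding operation is exactly the Hölder exponent of the function. In particular, every Lipschitzian function of this class can be rewritten so that the rate is one. The only addition to ordinary interval arithmetic is the usual extended division.

Related results are of a different kind. Hertling (2002) proved that the four basic interval operations cannot in general give more than quadratic convergence. Baader et al. (2020) and Wang et al. (2022) construct networks whose interval evaluation is correct up to a prescribed additive error, but this error does not vanish with the size of the box. Demmel et al. (2005) study which polynomials have formulas with small relative rounding error.

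In real algebraic geometry, our theorem is an analogue of the problem of Birkhoff and Pierce (1956) on writing piecewise polynomials with minima and maxima. Versions with denominators are known, see Delzell (1989), but they do not control the behavior where the denominators vanish. Our passage from single points to a global formula is modeled on the compactness arguments of that theory, see Madden (1989). The Lipschitz decompositions of Parusiński (1994) and the regularized distances of Kocel-Cynk et al. (2024) use general semialgebraic functions, which need not have a closed form. Our local analysis borrows the idea of polynomials of minimal degree from MacLane (1936) and Kaplansky (1942).

The paper proceeds as follows. Sect. 2 introduces the functions and representations under consideration. In Sect. 3 we expand polynomials on infinitesimal boxes. The main theorem is proved in Sect. 4 and applied in Sect. 5. We close with a discussion in Sect. 6.

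## 2 Interval analysis

**Notation 1** Throughout, $X\subset\mathbb R^n$ is a compact box with nonempty interior. A box $Y$ has diameter $\delta(Y)$ and center $c(Y)$, and an interval $I$ has endpoints $I^L\le I^R$. The natural interval extension of a representation of $f$ is denoted by $F$. We write $t^+=\max\{t,0\}$.

**Definition 2** A *bounding operation* assigns to each box $Y\subseteq X$ a lower bound $LB(Y)$ for $f$ on $Y$ and a point $x(Y)\in Y$. It has ***rate of convergence*** $p>0$ if there is a constant $C$ with

$$f(x(Y))-LB(Y)\le C\cdot\delta(Y)^p\quad\text{for all boxes }Y\subseteq X .$$

The ***natural interval bounding operation*** is $LB(Y)=F(Y)^L$ with $x(Y)=c(Y)$.

This is the definition used in Scholz (2012), except that $p$ need not be an integer.

*Example 1* Consider $f(x,y)=\sqrt{(x^2-2xy+y^2)^+}$ on $[0,2]^2$. On a small square with center $(1,1+\sqrt\mu)$ and side $2\mu$, the enclosure of the polynomial has left endpoint $\mu-4\mu(2+\sqrt\mu)<0$. Thus $f(c(Y))-LB(Y)=\sqrt\mu$, and the rate is at most $1/2$. The representation $|x-y|$ has rate one.

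**Definition 3** A *radical formula* is built from variables and real constants by $+,-,\cdot,/$ and $k$-th roots. It is defined where all denominators are nonzero and all radicands are positive. A continuous semialgebraic function $f:X\to\mathbb R$ has ***closed form*** if there are finitely many radical formulas such that, at each point of a dense subset of $X$, one of them is defined and equals $f$.

This covers every continuous function which is given on a dense set by an expression in arithmetic operations, roots, absolute values, minima, maxima, and sign tests.

We call $f$ *$p$-Hölder* if $|f(x)-f(x')|\le L\|x-x'\|^p$ for some $L$. This property is necessary for rate $p$.

**Lemma 1** *If $f$ is continuous on $X$ and some bounding operation with $x(Y)=c(Y)$ has rate $p$, then $f$ is $p$-Hölder.*

*Proof* For $x\in X$ and $0<t\le1$, the box $Y_t(x)=x+t(X-x)$ lies in $X$. Its center $x_t$ satisfies $f(x_t)-f(y)\le C't^p$ for all $y\in Y_t(x)$.

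Since $x_{t/2}\in Y_t(x)$ and $x_t\in Y_{t/2}(x)$, we have $|f(x_t)-f(x_{t/2})|\le C't^p$. Summation gives $|f(x_t)-f(x)|\le C''t^p$.

For nearby points $x,x'$, let $t$ be $2\|x-x'\|$ divided by the shortest side of $X$. Then $x'_t\in Y_t(x)$ and $x_t\in Y_t(x')$, so $|f(x_t)-f(x'_t)|\le C't^p$. The claim follows. □

Our representations are built from the following expressions.

**Definition 4** For $\lambda>0$ and rational $\alpha_1,\dots,\alpha_m$ of arbitrary signs, we call

$$\min\Big\{t_1^+,\ \dots,\ t_m^+,\ \lambda\prod_{i}(t_i^+)^{\alpha_i}\Big\}$$

a ***guarded monomial***. The product is read as a quotient $A/B$, where $B$ collects the negative exponents. For intervals we use the extended division $A/B=[A^L/B^R,\,A^R/B^L]$ with $a/0=+\infty$, cf. Hansen (1992). The minimum is again a compact interval.

Let $\mathcal L$ be the class of functions obtained from affine functions by linear combinations, minima, maxima, and guarded monomials. For rational $0<p\le1$, let $\mathcal H_p$ be the linear span of the functions $(h^+)^p$ with $h\in\mathcal L$.

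Note that $\mathcal L$ is closed under composition and that $\mathcal H_1=\mathcal L$.

**Lemma 2** *For every $g\in\mathcal H_p$ there is a constant $C$ with $\delta(G(Y))\le C\cdot\delta(Y)^p$ for all boxes $Y\subset\mathbb R^n$. In particular, $g$ is $p$-Hölder on $\mathbb R^n$.*

*Proof* Consider a guarded monomial whose arguments $t_i^+$ range over intervals $[a_i,b_i]$ of length at most $\omega$. Let $M$ be the right endpoint of the result. If $M\le\omega$, the result has length at most $\omega$. Otherwise $b_i\ge M$ gives $a_i/b_i\ge1-\omega/M$. With $\kappa=\max\{1,\sum|\alpha_i|\}$, the left endpoint is then at least

$$M(1-\omega/M)^\kappa\ge M-\kappa\omega .$$

Linear combinations, minima, and maxima also enlarge lengths by at most a constant factor. This proves the claim for $\mathcal L$. Finally, $(t^+)^p$ maps an interval of length $\omega$ to one of length at most $\omega^p$. □

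*Example 2* The function $xy^2/(x^2+y^2)$ is Lipschitzian on $[0,1]^2$, but its formula cannot be evaluated by ordinary interval arithmetic on boxes containing the origin. With $\rho=\sqrt{x^2+y^2}$ it equals the guarded monomial $\min\{x,y,\rho,xy^2/\rho^2\}$. The enclosure of $\rho$ is exact, so the estimate above shows that this representation has rate one.

## 3 Polynomials on small boxes

### 3.1 Orders of magnitude

We have to control boxes which shrink and approach singular sets at arbitrary relative speeds. It is convenient to treat such a family as one infinitesimal box.

Fix an $|\mathbb R|^+$-saturated real closed field $\mathbb F\supset\mathbb R$. Semialgebraic sets and functions always have real coefficients, and they extend to $\mathbb F$. We use two standard facts, see Bochnak et al. (1998) and Marker (2002).

- *Transfer.* A first-order statement holds in a real closed field if and only if it holds in a real closed extension.
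- *Compactness.* If every point of $X$ over $\mathbb F$ lies in some member of a family of semialgebraic sets, then finitely many members cover $X$.

**Notation 5** We write $a\preceq b$ if $|a|\le C|b|$ for some real $C$, and $a\asymp b$ if also $b\preceq a$. We write $a\prec b$ if $|a|<\varepsilon|b|$ for every real $\varepsilon>0$. The same symbols apply to vectors and to elements of $\mathbb F[\sqrt{-1}]$.

An element $a\preceq1$ is *bounded*, and its *standard part* is the real number infinitely close to it. A *scale* is a bounded $s>0$. An *ideal* is a proper ideal $J$ of the ring of bounded elements. Given $J$, a scale is *large* if it is not in $J$. Thus $a\in J$ if and only if $a\prec s$ for all large $s$.

Fix a rational $p\in(0,1]$. Let $P(x,T)\ne0$ be a real polynomial and $(c,\tau)$ a bounded point. We give the derivative $\partial_x^\gamma\partial_T^j$ the *degree* $|\gamma|+pj$. Let $N_k$ be the largest absolute value at $(c,\tau)$ of a derivative of $P$ of degree $k$, and put

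$$|P|_s=\max_k N_ks^k .$$

Polynomials in $x$ alone are included, and for them $p$ plays no role. We call $P$ ***$s$-stable*** if $|P|_s\preceq P(c,\tau)$. Taylor's formula gives the following facts.

- **(N1)** Moving $c$ by $\preceq s$ and $\tau$ by $\preceq s^p$ changes $|P|_s$ by at most a bounded factor. The value of $P$ at the new point is $\preceq|P|_s$.
- **(N2)** We have $P(c+sv,\tau+s^pt)\asymp|P|_s$ for all real $(v,t)$ outside a proper algebraic set.
- **(N3)** If $P$ is $s$-stable, then moving $c$ by $\prec s$ and $\tau$ by $\prec s^p$ multiplies the value of $P$ by a factor infinitely close to one.

**Definition 6** Let $k(s)$ be the least $k$ with $N_ks^k\asymp|P|_s$. Given an ideal $J$, the ***order*** of $P$ is the minimum $k$ of $k(s)$ over all large $s$. A derivative of degree $k$ with value $\asymp N_k$ is ***dominant***. Polynomials of order zero are called ***stable***.

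Since $k(s)$ is nondecreasing, there is a large $\sigma$ such that all large $s\preceq\sigma$ satisfy

$$|P|_s\asymp N_ks^k\quad\text{and}\quad N_js^j\prec N_ks^k\ \text{ for } j<k. \tag{1}$$

This implies a fourth fact.

- **(N4)** Let $D$ be a derivative of $P$ and let $\partial$ be a first partial derivative such that $\partial D$ is dominant for $P$. Then the order of $D$ is the degree of $\partial$, and $\partial D$ is dominant for $D$.

### 3.2 Monomials and terms

Fix a bounded point $c\in\mathbb F^n$ and a scale $s$.

**Definition 7** A function $h\in\mathcal L$ is *$s$-positive* if $h(c)>0$ and $h(c)\succeq s$. Two functions *agree at scale $s$* if they coincide on $\{h>0\}$ for some $s$-positive $h$.

An ***$s$-monomial*** is a function $\mu=\lambda\prod h_i^{\alpha_i}$ with real $\lambda\neq0$, rational $\alpha_i$, and $s$-positive *factors* $h_i$. An ***$s$-term*** is a product $\mu z_1\cdots z_k$ with $k\ge0$, $z_j\in\mathcal L$, and $z_j(c)\preceq s$. Its ***weight*** is $|\mu(c)|s^k$. We use the same names for the values of these functions at $c$.

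Agreement is transitive, since a minimum of $s$-positive functions is $s$-positive. Weights multiply under products. If $s'\preceq s$, then an $s$-term agrees at scale $s'$ with an $s'$-term whose weight is $\preceq$ the old one: move every $z_j$ with $z_j(c)\succeq s'$ into $\mu$, changing its sign if necessary.

**Lemma 3** *Let $g$ be a finite sum of $s$-terms with weights $\preceq\Lambda$.*

*(a) If $\Lambda\preceq s$, then $g$ agrees at scale $s$ with a function in $\mathcal L$.*

*(b) If $g(c)\asymp\Lambda\neq0$, then $g$ agrees at scale $s$ with an $s$-monomial.*

*Proof* We may count the constant $1$ among the factors of every monomial.

First let $\mu$ be an $s$-monomial with $\mu(c)\preceq\min h_i(c)$. For a small real $\varepsilon>0$, put $\tilde\mu=\min\{h_i^+,\varepsilon|\mu|\}\in\mathcal L$. Then $\min h_i-\tilde\mu$ is $s$-positive, and $\tilde\mu=\varepsilon|\mu|$ wherever it is positive. So $\mu$ agrees with a function in $\mathcal L$.

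Next consider a term $\mu z_1\cdots z_k$ and an $s$-positive $w$ with

$$w(c)\preceq\min h_i(c)\quad\text{and}\quad\mu(c)w(c)^k\preceq w(c). \tag{2}$$

Write $z_j=(z_j+Cw)-Cw$ with a large real $C$ and expand. Each product is a monomial of the kind just treated. So the term agrees with a function in $\mathcal L$.

For (a), condition (2) holds with $w=\min h_i$ if $k\le1$. For $k\ge2$ it holds with $w=\min\{h_i^+,|\mu|^{-1/(k-1)}\}$, which is $s$-positive because $\mu(c)s^{k-1}\preceq1$.

For (b), we may assume $z_j(c)\prec s$ in all terms. Then some term with $k=0$ has value $\asymp\Lambda$. After dividing by it, we have $\Lambda\asymp1$. Let $w$ be the minimum of all $h_i^+$ and of $|\mu|^{-1/k}$ over all terms with $k\ge1$. This function is $s$-positive, and every term of $wg$ satisfies (2). Hence $wg$ agrees with some $w'\in\mathcal L$. Since $w'(c)\asymp w(c)$, the quotient $w'/w$ is an $s$-monomial. □

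### 3.3 Expansion of polynomials

The next lemma is the algebraic core of the proof. It provides coordinates $z_i$ in which every polynomial can be expanded without cancellation.

**Lemma 4** *Let $c\in\mathbb F^n$ be bounded and let $J$ be an ideal. There are a point $c^0\in c+J^n$, a large scale $\sigma$, and real polynomials $B,A_1,\dots,A_l$, where $l\geq0$, such that the following holds for $z_i=A_i/B$.*

*(a) $B$ is $\sigma$-stable, $|A_i|_\sigma\preceq\sigma B(c)$, and $A_i(c^0)=0$.*

*(b) Every real polynomial $P$ is a finite sum $\sum a_\gamma z^\gamma$ in which each $a_\gamma$ is a quotient of stable polynomials.*

*(c) If $s\in J$ is a scale with $c-c^0\preceq s$, then $z_i(c)\preceq s$, and $a_\gamma(c)s^{|\gamma|}\preceq|P|_s$ for all $\gamma$ in this sum.*

*Proof* **Step 1: coordinates.** Let $W\subseteq\mathbb R^n$ be spanned by the standard parts of $\nabla D(c)/\|\nabla D(c)\|$, where $D$ ranges over the polynomials of order one. Put $l=\dim W$.

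After a real linear change of variables, we have $x=(y,u)$ with $y\in\mathbb R^l$ and $c=(\bar y,\bar u)$. Moreover, there are polynomials $D_1,\dots,D_l$ of order one whose normalized gradients are infinitely close to the first $l$ unit vectors. By (N4),

$$\text{dominant derivatives involve only the variables } y. \tag{3}$$

In particular, all nonzero polynomials in $u$ are stable, so we may identify $K=\mathbb R(\bar u)$ with $\mathbb R(u)$. If $l=0$, we take $c^0=c$ and $B=1$. Now let $l\ge1$.

**Step 2: the point $c^0$.** Put $\Psi_i(y)=D_i(y,\bar u)/\partial_{y_i}D_i(c)$. By (1), we have $\Psi(\bar y)\in J^l$, and the Jacobian of $\Psi$ is infinitely close to the identity on $\bar y+J^l$. Thus $y\mapsto y-\Psi(y)$ is a contraction of the ball of radius $2\|\Psi(\bar y)\|$ around $\bar y$. By transfer, $\Psi$ has a zero in this ball. The zero is nondegenerate and hence algebraic over $K$.

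Among all points of $\bar y+J^l$ which are algebraic over $K$, choose $\eta$ with minimal degree $N=[K(\eta):K]$. Put $c^0=(\eta,\bar u)$.

Let $\eta^{(1)}=\eta,\dots,\eta^{(N)}$ be the conjugates of $\eta$ over $K$, with coordinates in $\mathbb F[\sqrt{-1}]$. After a generic real linear change of $y$, we have $\eta_1^{(j)}-\eta_1\asymp\eta^{(j)}-\eta$ for all $j$. As in the rational univariate representation of Rouillier (1999), define polynomials over $K$ by

$$Q(T)=\prod_j\big(T-\eta_1^{(j)}\big),\qquad G_i(T)=\sum_j\eta_i^{(j)}\frac{Q(T)}{T-\eta_1^{(j)}} .$$

Let $H_i=G_i-\eta_iQ'$. We measure these univariate polynomials by the unweighted $|\cdot|_r$ at $\eta_1$. This quantity is multiplicative up to $\asymp$, and $|T-a|_r\asymp\max\{r,|a-\eta_1|\}$. Therefore

$$|H_i|_r=\Big|\sum_j(\eta_i^{(j)}-\eta_i)\frac{Q}{T-\eta_1^{(j)}}\Big|_r\preceq|Q|_r\quad\text{for all } r>0. \tag{4}$$

Suppose that exactly $m\ge1$ of the distances $|\eta_1^{(j)}-\eta_1|$ lie in $J$, and let $r_0$ be the largest of them. Let $\Pi$ be the product of the other distances, and let $\sigma_0$ be a large scale not exceeding any of those. Then

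$$|Q|_r\asymp r^m\Pi\ \text{ for } r_0\le r\le\sigma_0,\ r>0,\qquad Q^{(m)}(T)\asymp\Pi\ \text{ for }T\in\eta_1+J .$$

Put $R_i=G_i^{(m-1)}/Q^{(m)}\in K(T)$. Since $R_i-\eta_i=H_i^{(m-1)}/Q^{(m)}$, estimate (4) gives

$$R_i(T)-\eta_i\preceq\max\{r_0,|T-\eta_1|\}\quad\text{for }T\in\eta_1+J. \tag{5}$$

Hence, if $\theta\in\eta_1+J$ is algebraic over $K$, the point $(\theta,R_2(\theta),\dots,R_l(\theta))$ lies in $\bar y+J^l$. By the choice of $\eta$, the degree of $\theta$ over $K$ is at least $N$.

**Step 3: low degrees.** Every nonzero real polynomial in $(y_1,u)$ of degree less than $N$ in $y_1$ is stable. Otherwise, by (3) and (N4), one of its $y_1$-derivatives $D$ has order one with $\partial_{y_1}D$ dominant. By the intermediate value theorem, $D(\cdot,\bar u)$ has a zero in $\bar y_1+J$. This zero has degree less than $N$ over $K$, contradicting Step 2.

From now on we regard $Q$ and $G_i$ as elements of $\mathbb R(u)[y_1]$, with a common denominator $d(u)$. Then $B=dQ'$ is stable. This forces $m=1$: for $m\ge2$ we would have $Q'(\eta_1)\preceq r_0^{m-1}\Pi\prec s^{m-1}\Pi\preceq|Q'|_s$ for all large $s$. Thus $r_0=0$ and $R_i=G_i/Q'$. We define

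$$A_1=dQ,\qquad A_i=d\,(y_iQ'-G_i)\quad(i\ge2),$$

so that $z_1=Q/Q'$ and $z_i=y_i-R_i$.

**Step 4: conclusions.** For $u=\bar u$ and $i\ge2$ we have $A_i=d\cdot((y_i-\eta_i)Q'-H_i)$. Hence all $A_i$ vanish at $c^0$. By (4), their restrictions to $u=\bar u$ satisfy the estimate in (a) for all large $\sigma\le\sigma_0$. By (1) and (3), this restriction does not change the size of $|A_i|_\sigma$ once the large scale $\sigma$ is small enough. This proves (a).

For (b), substitute $y_i=z_i+G_i/Q'$ into $P$ for $i\ge2$. Each coefficient of the resulting polynomial in $z_2,\dots,z_l$ has the form $S/(Q')^e$ with $S\in\mathbb R(u)[y_1]$. Expand $S$ in powers of $Q=z_1Q'$ with coefficients of degree less than $N$. By Step 3, the nonzero coefficients are quotients of stable polynomials.

For (c), note that $z_1/(y_1-\eta_1)$ is infinitely close to one for $u=\bar u$ and $y_1\in\eta_1+J$, $y_1\ne\eta_1$. Together with (5), this gives $z_i(c)\preceq s$. For real $v\in\mathbb R^l$, consider the point

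$$u=\bar u,\qquad y_1=\eta_1+sv_1,\qquad y_i=R_i(y_1)+sv_i\quad(i\ge2).$$

By (5), its distance from $c$ is $\preceq s$. At this point $z/s$ is infinitely close to $v$, and $a_\gamma/a_\gamma(c)$ is infinitely close to one. Let $M=\max|a_\gamma(c)|s^{|\gamma|}$. The standard part of $P/M$ at this point is then a nonzero polynomial in $v$. So $M\preceq|P|_s$ by (N1). □

**Theorem 5** *Let $c\in\mathbb F^n$ be bounded and let $s$ be a scale. Every real polynomial $P(x)$ agrees at scale $s$ with a sum of $s$-terms of weights $\preceq|P|_s$. In particular, an $s$-stable polynomial agrees at scale $s$ with an $s$-monomial.*

*Proof* The second claim follows from the first by Lemma 3(b). Call $s$ *bad* if the first claim fails for some $P$. Scales $s\asymp1$ are not bad, since we can use the ordinary expansion of $P$ in the variables.

Suppose that bad scales exist. Let $J$ consist of all elements which are $\preceq$ some bad scale. This is an ideal, and no large scale is bad.

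Apply Lemma 4. At suitable large scales, $B$ and all $a_\gamma$ agree with monomials. Moreover, $z_i=A_i/B$ agrees at scale $\sigma$ with a sum of $\sigma$-terms of weights $\preceq\sigma$. By Lemma 3(a), it agrees with a function in $\mathcal L$.

Since $c-c^0\in J^n$, there is a bad scale $s$ with $c-c^0\preceq s$. All the agreements above also hold at the smaller scale $s$. By Lemma 4(b) and (c), every $P$ agrees at scale $s$ with a sum of $s$-terms of weights $\preceq|P|_s$. So $s$ is not bad, a contradiction. □

We now pass from polynomials to roots. Let $E(c)$ be the smallest subfield of $\mathbb F$ which contains $\mathbb R(c)$ and is closed under roots of positive elements. It contains $g(c)$ for every $g\in\mathcal H_p$.

**Lemma 6** *For every bounded $c$ and every ideal $J$ there is a point $c^0\in c+J^n$ such that each nonzero element of $E(c^0)$ is an $s$-monomial at $c^0$ for some large $s$.*

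*Proof* Take $c^0$ from Lemma 4, and call a number *good* if it is such a monomial. Good numbers are closed under products, quotients, and real roots. By Lemma 3(b), a sum of bounded good numbers is good if it is $\asymp1$.

If $P(c^0)\ne0$, then $P(c^0)=a_0(c^0)$ by Lemma 4. Polynomials which are stable at $c$ are stable at $c^0$. So Theorem 5 at $c^0$ shows that all nonzero elements of $\mathbb R(c^0)$ are good.

It remains to pass from a field $K$ with this property to $K(t)$, where $t>0$, $t\notin K$, and $t^q\in K$ for a prime $q$. The polynomial $T^q-t^q$ has no root in $K$ and is therefore irreducible. So the conjugates of $t$ are the $\zeta t$ with $\zeta^q=1$.

Let $\xi\in K(t)$ be nonzero. Two terms of an algebraic equation for $\xi$ have the same size, so some positive power of $\xi$ is $\asymp$ an element of $K$. We may therefore assume $\xi\asymp1$.

Let $\sum e_j\xi^j=0$ with $e_j\in K$ and $\max|e_j|=1$. Let $m$ be the largest index with $e_m\asymp1$, and put $Z(T)=\sum_{j\ge m}e_jT^{j-m}$. Then $Z(\xi)\asymp1$. For every conjugate $\xi'$ of $\xi$, both $Z(\xi')$ and $\xi'Z(\xi')$ are bounded. This is clear if $\xi'$ is bounded, and otherwise it follows from $Z(\xi')=-\sum_{j<m}e_j(\xi')^{j-m}$.

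Write either of the numbers $Z(\xi)$ and $\xi Z(\xi)$ as $\sum_{j<q}b_jt^j$ with $b_j\in K$. All its conjugates $\sum_j b_j\zeta^jt^j$ are bounded. Averaging them against the powers of $\zeta$ shows that every $b_jt^j$ is bounded. Hence both numbers are good, and so is their quotient $\xi$. □

## 4 Representations with optimal rate

### 4.1 Leading terms and distance functions

We first show that a Hölder function solves, up to a negligible residual, a polynomial equation which is nearly linear in the function value.

**Lemma 7** *Let $\varphi:\mathbb R^n\to\mathbb R$ be semialgebraic and $p$-Hölder, let $c$ be bounded, and let $J$ be an ideal. There are a real polynomial $\Phi(x,T)$ and a large scale $\sigma$ such that, at the point $(c,\varphi(c))$, we have $\Lambda=|\partial_T\Phi|\neq0$ and*

$$|\Phi|_s\preceq\Lambda s^p,\qquad\Phi(c,\varphi(c))\prec\Lambda s^p\qquad\text{for all large } s\preceq\sigma. \tag{6}$$

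*Proof* Let $P\neq0$ be a real polynomial vanishing on the graph of $\varphi$. Let $k$ be its order at $(c,\varphi(c))$, and take $\sigma$ as in (1). Choose a scale $s\prec\sigma$, not necessarily large, with $(N_j/N_k)^{1/(k-j)}\prec s$ for all $j<k$. Then $N_js^j\prec N_ks^k$ for all $j\ne k$.

Suppose that no dominant derivative involves $T$. For a generic real $v$, we then have $P(c+sv,\varphi(c)+s^pt)\asymp N_ks^k$ for every bounded $t$. But $t=(\varphi(c+sv)-\varphi(c))/s^p$ is bounded and gives the value zero.

So some dominant derivative has the form $\partial_T\Phi$, where $\Phi$ is a derivative of $P$. Now (6) follows from (N4) and (1). □

**Lemma 8** *Let $\varphi$ be as in Lemma 7, let $c$ be bounded with $\varphi(c)\ne0$, and put $s=|\varphi(c)|^{1/p}$. There is $w\in\mathcal L$ such that $w(c)/s$ is infinitely close to one.*

*Proof* Apply Lemma 7 with $J=\{a:a\prec s\}$, and write $\Phi=\sum P_j(x)T^j$. Moving $T$ to zero, (N1) gives $|P_j|_s\,s^{pj}\preceq\Lambda s^p$ for all $j$.

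We have $\sum jP_j(c)\varphi(c)^j\asymp\Lambda s^p$ and $\sum P_j(c)\varphi(c)^j\prec\Lambda s^p$. Hence there are two indices $i<j$ whose terms are $\asymp\Lambda s^p$. Both $P_i$ and $P_j$ are $s$-stable.

By Theorem 5, the number $|P_i(c)/P_j(c)|^{1/(p(j-i))}\asymp s$ is an $s$-monomial. By Lemma 3(a) it is the value of a function in $\mathcal L$. We multiply this function by a suitable real constant. □

The next result needs no closed-form assumption. It will be used to join local formulas.

**Theorem 9** *For every nonempty closed semialgebraic set $S\subseteq\mathbb R^n$ there is a nonnegative $r\in\mathcal L$ which vanishes on $S$ and satisfies, for some constant $C$,*

$$\operatorname{dist}(x,S)\le r(x)\le C\cdot\operatorname{dist}(x,S)\quad\text{for all }x\in X .$$

*Proof* Let $c$ be a point of $X$ over $\mathbb F$ with $s=\operatorname{dist}(c,S)>0$. Take $w$ from Lemma 8 with $p=1$. Membership in the set

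$$U=\{(x,t):\operatorname{dist}(x,S)>t\}\subset\mathbb R^{n+1}$$

is determined by the signs of finitely many nonzero polynomials. By (N2) and (N1), there is a real $(v,v_0)$ with $\|v\|<v_0<1/4$ such that all of them are $s$-stable at

$$q=(c+w(c)v,\ w(c)v_0).$$

This point lies in $U$. By Theorem 5, the polynomials have constant signs on $\{h>0\}$ for some $h$ which is $s$-positive at $q$. So $\{h>0\}\subseteq U$. Put

$$b(x)=\min\{w(x),\ h(x+w(x)v,\ w(x)v_0)\}^+ .$$

If $b(x)>0$, then $\operatorname{dist}(x,S)>w(x)(v_0-\|v\|)>0$. Hence $b\in\mathcal L$ vanishes on $S$. Moreover $b(c)\succeq s$, and after multiplication by a real constant we have $b(c)\ge\operatorname{dist}(c,S)$.

For $c\in S$ the function $b=0$ does the same. By compactness, the maximum $r$ of finitely many such functions satisfies the lower estimate. The upper estimate holds because $r$ is Lipschitzian and vanishes on $S$. □

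### 4.2 Exact values

Lemma 8 reproduces the leading part of a function value by a function in $\mathcal H_p$. Repeating it gives better and better approximations, but this process need not terminate. To obtain the exact value we need the following substitution property.

**Definition 8** The exponent $p$ has ***property (S)*** if the following holds in every dimension.

Let $c$ be bounded, let $w\in\mathcal L$ with $s=w(c)>0$, and let $g=\sum\lambda_jh_j^p$ with real $\lambda_j$ and $s$-positive $h_j$. Let $\mu$ be an $s$-monomial, and let $P,Q$ be real polynomials in $(x,T)$. Assume that, at the point $(c,g(c))$, the polynomial $Q$ is $s$-stable and $|P|_s\preceq\mu(c)Q(c,g(c))$. Then the number $P(c,g(c))/Q(c,g(c))$ is a sum of $s$-terms of weights $\preceq\mu(c)$.

**Lemma 10** *Assume that $p$ has property (S). Let $f:\mathbb R^n\to\mathbb R$ be semialgebraic and $p$-Hölder, with $f(c)\in E(c)$ for all bounded $c$. Then for every bounded $c$ there is $g\in\mathcal H_p$ with $g(c)=f(c)$.*

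*Proof* Suppose that the claim fails at $c$. For $g\in\mathcal H_p$ put

$$s(g)=|f(c)-g(c)|^{1/p}>0 .$$

By Lemma 8 applied to $f-g$, we have $s(g)\asymp w(c)$ for some $w\in\mathcal L$ with $w(c)>0$. One of the functions $g'=g\pm(w^+)^p$ satisfies $s(g')\prec s(g)$. Let

$$J=\{a: a\prec s(g)\text{ for all }g\in\mathcal H_p\}.$$

This is an ideal. Every $s(g)$ is large, and every large scale is $\succ$ some $s(g)$.

Since $f-g$ is $p$-Hölder, moving $c$ within $c+J^n$ changes no $s(g)$ by more than a bounded factor. By Lemma 6, we may thus assume that every nonzero element of $E(c)$ is a monomial at a large scale. Take $\Phi,\sigma,\Lambda$ from Lemma 7 for $f$, and write $\tau=f(c)$.

**Two approximations.** Choose $g_0\in\mathcal H_p$ and $w_0\in\mathcal L$ with $s_0=w_0(c)\asymp s(g_0)\prec\sigma$ and $s_0>0$. Delete from $g_0$ all summands $\lambda(h^+)^p$ for which $h$ is not $s_0$-positive. This does not change the size of $s(g_0)$. Put $\tau_0=g_0(c)$.

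The number $a=\tau-\tau_0\asymp s_0^p$ lies in $E(c)$. Choose $g_1,w_1,s_1,\tau_1$ in the same way, with $s_1\prec s_0$ so small that $a$ is an $s_1$-monomial. Put $a_1=\tau_1-\tau_0$ and $b_j=\partial_T^j\Phi(c,\tau_0)/j!$.

By (6), the polynomial $\partial_T\Phi$ is $\sigma$-stable at $(c,\tau)$. So $b_1\asymp\Lambda$. By (N1), we have $|\Phi|_{s_i}\preceq\Lambda s_i^p$ at $(c,\tau_i)$ for $i=0,1$. We now apply (S) three times.

1. With $g_0$, $P=\partial_T^j\Phi$, $Q=\partial_T\Phi$, and $\mu=w_0^{p(1-j)}$, we see that $b_j/b_1$ is a sum of $s_0$-terms of weights $\preceq s_0^{p(1-j)}$. It is then also a sum of such $s_1$-terms.
2. With $g_1-g_0$, $P=T$, $Q=1$, and $\mu=w_0^p$, we see that $a_1$ is a sum of $s_1$-terms of weights $\preceq s_0^p$.
3. With $g_1$, $P=\Phi$, $Q=\partial_T\Phi$, and $\mu=w_1^p$, we see that $\Phi(c,\tau_1)/\partial_T\Phi(c,\tau_1)$ is a sum of $s_1$-terms of weights $\preceq s_1^p$.

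**A secant step.** Consider

$$U=\frac{\Phi(c,\tau)-\Phi(c,\tau_1)}{b_1(\tau-\tau_1)}=\sum_{j\ge1}\frac{b_j}{b_1}\sum_{i<j}a^ia_1^{j-1-i},\qquad V=\frac{\partial_T\Phi(c,\tau_1)}{b_1}=\sum_{j\ge1}j\,\frac{b_j}{b_1}\,a_1^{j-1}.$$

By items 1 and 2, both are sums of $s_1$-terms of bounded weights. By the mean value theorem and (N3), both are infinitely close to one. So they are $s_1$-monomials by Lemma 3(b). By item 3, the number

$$\Delta=\frac{\Phi(c,\tau_1)}{b_1U}=\frac VU\cdot\frac{\Phi(c,\tau_1)}{\partial_T\Phi(c,\tau_1)}$$

is a sum of $s_1$-terms of weights $\preceq s_1^p$.

For a large real $C$, the number $\Delta+Cs_1^p$ is positive and $\asymp s_1^p$. It is therefore an $s_1$-monomial. By Lemma 3(a), its $(1/p)$-th power equals $h(c)$ for some $h\in\mathcal L$. Hence $g=g_1-(h^+)^p+C(w_1^+)^p\in\mathcal H_p$ has the value $\tau_1-\Delta$ at $c$. By (6),

$$f(c)-g(c)=\frac{\Phi(c,\tau)}{b_1U}\prec s^p\quad\text{for all large } s .$$

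For $s=s(g)$ this is a contradiction. □

**Lemma 11** *Every rational $p\in(0,1]$ has property (S).*

*Proof* For $p=1$, apply Theorem 5 to $P$ and $Q$ at the point $(c,g(c))\in\mathbb F^{n+1}$, and substitute $T=g(x)$. In particular, Lemma 10 is now available for $p=1$.

Let $p<1$. Introduce one new variable for $w$, for each $h_j$, and for each factor of $\mu$. Let $q$ be the point formed by $c$ and the values of these functions at $c$. In the enlarged set of variables,

$$\varphi=\frac{w}{\mu}\cdot\frac{P(x,g)}{Q(x,g)}$$

is a radical formula.

All new coordinates of $q$ are $\succeq s$. Consider the ball of radius $\varepsilon s$ around $q$, where $\varepsilon>0$ is a small real number. On this ball, $w$ and $\mu$ change by bounded factors and have logarithmic gradients $\preceq1/s$, while $\nabla g\preceq s^{p-1}$. For small $\varepsilon$ we also have $Q(x,g)\asymp Q(c,g(c))$ there. By the assumptions on $P$ and $Q$, it follows that $\varphi\preceq s$ and $\|\nabla\varphi\|<C$ on the ball, for some real $C$.

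Let $\Omega$ be the open semialgebraic set on which the new variables are positive, $\varphi$ is defined, and $\|\nabla\varphi\|<C$. Take $r$ from Theorem 9 for the complement of $\Omega$ and a box containing $q$. Then $r(q)\succeq s$. For a large real $C'$, define

$$\hat\varphi=\max\{-C'r,\ \min\{C'r,\varphi\}\}\ \text{ on }\Omega,\qquad\hat\varphi=0\ \text{ elsewhere}.$$

This semialgebraic function is globally Lipschitzian. Its value at every bounded point $q'$ lies in $E(q')$, and $\hat\varphi(q)=\varphi(q)$.

By Lemma 10 for $p=1$, the number $\varphi(q)$ is the value at $q$ of a function in $\mathcal L$. Substituting back, we get $\varphi(q)=z(c)$ with $z\in\mathcal L$ and $z(c)\preceq s$. So the quotient in (S) is the value of the $s$-term $(\mu/w)z$, whose weight is $|\mu(c)|$. □

### 4.3 The main theorem

**Theorem 12** *Let $f:X\to\mathbb R$ have closed form, and let $p\in(0,1]$ be rational. The following statements are equivalent.*

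*(i) $f$ is $p$-Hölder on $X$.*

*(ii) On $X$, the function $f$ is the maximum of finitely many functions in $\mathcal H_p$.*

*(iii) $f$ has a representation with $\delta(F(Y))\le C\cdot\delta(Y)^p$ for all boxes $Y\subseteq X$.*

*(iv) $f$ has a representation whose natural interval bounding operation has rate of convergence $p$.*

*Proof* Lemma 2 shows that (ii) implies (iii). Statement (iii) implies (iv) because $f(c(Y))\in F(Y)$. Lemma 1 shows that (iv) implies (i). It remains to derive (ii) from (i).

We first show that $f(c)\in E(c)$ for every point $c$ of $X$ over $\mathbb F$. Outside the zero set of some nonzero real polynomial $D$, one of the formulas in Definition 3 gives $f$. Choose a real $x^*\in X$ with $D(x^*)\neq0$.

Consider the real closed field of Puiseux series over $\mathbb F$ in a positive infinitesimal $t$. The point $c_t=c+t(x^*-c)$ lies in $X$, and $D(c_t)\ne0$. By transfer, $f(c_t)$ is given by a radical formula. The series with coefficients in $E(c)$ form a subfield closed under roots of positive elements, so $f(c_t)$ is such a series. By (i), its constant coefficient is $f(c)$. Hence $f(c)\in E(c)$.

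Extend $f$ to $\mathbb R^n$ by composing it with the coordinatewise projection onto $X$. The extension satisfies the hypotheses of Lemma 10. By Lemmas 10 and 11 and by compactness, there are $g_1,\dots,g_m\in\mathcal H_p$ such that the nonempty closed sets

$$S_k=\{x\in X:g_k(x)=f(x)\}$$

cover $X$. Let $r_k$ be the function of Theorem 9 for $S_k$, and let $L_k$ be a Hölder constant of $f-g_k$. Then $g_k-L_kr_k^p\le f$ on $X$, with equality on $S_k$. Therefore

$$f=\max_{1\le k\le m}\big(g_k-L_kr_k^p\big)\quad\text{on }X,$$

which proves (ii). □

The modulus of continuity of a nonconstant continuous semialgebraic function on $X$ is semialgebraic. Near zero it is therefore asymptotic to a positive multiple of $t^q$, with a rational $q\in(0,1]$. We call $q$ the *Hölder exponent* of the function. Theorem 12 and Lemma 1 now determine the optimal rate.

**Corollary 13** *For a nonconstant function of closed form, the largest rate of convergence of the natural interval bounding operation over all representations is attained and equals the Hölder exponent.*

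*Example 3* Let $P$ be a polynomial which is nonnegative on $\mathbb R^n$. On every box we have $\|\nabla P\|^2\le CP$, see Glaeser (1963), so $\sqrt P$ is Lipschitzian there. If $P$ is a sum of squares, then $\sqrt P$ can be written as a Euclidean norm and has rate one. Theorem 12 gives rate one for every nonnegative $P$.

## 5 Applications

### 5.1 Centered forms

Let $G_k$ be interval extensions of the partial derivatives of $f$. For a point $b\in Y$, consider the lower bound

$$LB(Y)=f(b)+\sum_k\big(G_k(Y)\cdot(Y_k-b_k)\big)^L ,$$

and let $x(Y)$ be a vertex of $Y$ at which these left endpoints are attained. The centered form uses $b=c(Y)$, and Baumann's form uses the best choice of $b$. The hypothesis on the formulas in Scholz (2012, Theorem 6 and Corollary 7) can now be replaced by a hypothesis on the function.

**Corollary 14** *Let $f$ have closed form and a Lipschitzian gradient on $X$. Then its partial derivatives have representations for which the centered form and Baumann's form have rate of convergence two.*

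*Proof* Near each point of a dense open set, $f$ coincides with one of its radical formulas. Differentiating these formulas shows that the partial derivatives have closed form. By Theorem 12, we can achieve $\delta(G_k(Y))\le C\delta(Y)$. As in Scholz (2012), the mean value theorem gives

$$f(x(Y))-LB(Y)\le\sum_k\delta(G_k(Y))\cdot\delta(Y)\le nC\cdot\delta(Y)^2 .$$

□

### 5.2 Constraints

For a given system of polynomial constraints, the residual may control the distance to the feasible set only with a small Hölder exponent. Theorem 9 shows that a better residual always exists.

**Corollary 15** *Let $f$ be Lipschitzian and of closed form on $X$, and let $S\subseteq X$ be nonempty, closed, and semialgebraic. There is an expression with rate of convergence one whose minimum and minimizers on $X$ are those of $f$ on $S$.*

*Proof* Take $f+Lr$, where $f$ is represented as in Theorem 12, $r$ is given by Theorem 9, and $L$ exceeds the Lipschitz constant of $f$. This function equals $f$ on $S$. At every other point it exceeds the value of $f$ at a nearest point of $S$. □

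### 5.3 Trigonometric functions

**Corollary 16** *Let $p\in(0,1]$ be rational, and let $f$ be $p$-Hölder on a box $X$ which is a finite union of boxes $X_k$. Suppose that on each $X_k$*

$$f(x)=f_k(\psi_{k1}(x_1),\dots,\psi_{kn}(x_n)),$$

*where $f_k$ has closed form and the $\psi_{ki}$ are bi-Lipschitzian functions available as interval operations. Then $f$ has a representation with rate of convergence $p$.*

*Proof* Each $f_k$ is $p$-Hölder, so Theorem 12 applies to it. Let $\pi_k$ be the coordinatewise projection onto $X_k$, and let $L$ be a Hölder constant of $f$. Then

$$f(x)=\max_k\Big(f_k(\psi_k(\pi_kx))-L\sum_i|x_i-(\pi_kx)_i|^p\Big),$$

and the enclosure of every part has length at most $C\delta(Y)^p$. □

With $\psi(x)=\tan((x-m)/2)$ on short intervals around suitable points $m$, this covers radical formulas in trigonometric polynomials. An instance is $\sqrt{\sin 7x+\cos 3x+2}$, for which Scholz (2012, Example 6) observed rate one although his theorem does not apply. That radicand has no zero, since the two trigonometric terms never equal $-1$ simultaneously. Corollary 16 also applies when zeros occur.

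### 5.4 Rounding errors

Consider the standard model in which each operation is carried out with a relative error of at most $u$, see Demmel et al. (2005). Minima and maxima are exact, and we retain the convention $a/0=+\infty$.

**Corollary 17** *Let $f$ be $p$-Hölder and of closed form on $X$, with rational $p\in(0,1]$. The representation in Theorem 12(ii) evaluates $f$ on $X$ with absolute error $O(u^p)$, even if the variables and the coefficients are rounded.*

*Proof* A guarded monomial is computed from its arguments with relative error $O(u)$, and it is Lipschitzian by Lemma 2. Linear combinations of bounded quantities add an absolute error $O(u)$. By induction, every function in $\mathcal L$ is evaluated with error $O(u)$. The $p$-th powers turn this into $O(u^p)$. □

## 6 Discussion

We have shown that, for functions of closed form, the best rate of the natural interval bounding operation depends only on the function. Roots of small quantities and vanishing denominators may slow down a given formula, but after rewriting only the modulus of continuity matters.

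Three limitations should be noted. First, the representations use extended division, and we do not know whether it can be avoided when the original formula has no singular division. Second, general transcendental formulas are not covered beyond Corollary 16. Third, the compactness argument gives no bound on the length of the representation or on the constant $C$.

If $f$ and $X$ are described with algebraic coefficients, a representation can be found in principle. One enumerates the possible expressions and their rational exponents, and decides by quantifier elimination whether suitable coefficients exist. Finding short representations, for example for the square roots in Example 3, is a natural next problem.
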